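# Size-Independent Robustness of Gradient-based Cooperative Control to Multiplicative Sensor Errors: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear vehicles can seek a source cooperatively, in networks of any size, when every relative position measurement has its own small time-varying gain error. Let $T$ be the closed-loop transfer function of one vehicle. Apart from a single boundary value of the coupling gain, a size-independent error margin exists exactly when $|T(\sigma+\mathrm i\omega)|<T(\sigma)$ for all $\omega\ne0$ and all $\sigma$ to the right of the poles. Below the resulting gain threshold, every network converges exponentially in a strongly convex field, with a per-vehicle transient bound independent of the network. Above it, arbitrarily small errors destabilize some undirected network. The same threshold decides robust string stability of platoons. A controller with a positive margin exists if and only if the vehicle has no positive real zero.

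## 1. Introduction

In cooperative source seeking, vehicles coupled through relative position measurements must gather at the minimizer of a field whose gradient only some of them sense. Datar, Mendez Gonzalez and Werner (2023) certify such systems by a matrix inequality that does not depend on the number $N$ of vehicles. They describe imperfect sensing by an error proportional to the total control input. A sensor, however, errs in proportion to the single quantity it measures. The control input is a sum of such quantities, and it can vanish while their errors do not. This leaves open which vehicles tolerate a fixed percentage error on each sensor for every $N$.

Earlier work gives partial answers. Without errors, stability of a linear formation reduces to a single-vehicle test (Fax and Murray, 2004). Margins for uncertain edge weights are known, but depend on the graph (Zelazo and Bürger, 2017; Li and Chen, 2017). Tegling et al. (2023) show that integrator chains can lose stability as the network grows. Their mechanism is a nominal instability, which well-damped vehicles with velocity feedback avoid. Single integrators tolerate time-varying weights because they obey a maximum principle (Moreau, 2004). For platoons, the standard conditions are $|T(\mathrm i\omega)|\le1$ and a nonnegative impulse response (Swaroop and Hedrick, 1996; Ploeg et al., 2014). For the present problem the first turns out to be insufficient and the second unnecessary.

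The contributions are stated in terms of a threshold $L^*$ computed from one vehicle.

1. For coupling gains below $L^*$, all networks have a common error margin and a common per-vehicle transient bound (Theorem 5).
2. For gains above $L^*$, the size-independent margin is zero, even on undirected graphs with equal weights (Theorem 6).
3. The same threshold governs predecessor-following platoons (Theorem 7).
4. The corresponding synthesis problem is solved (Corollary 8).

### Notation

$\mathcal S(m,L)$ is the set of $m$-strongly convex functions with $L$-Lipschitz gradient. A stable transfer function $T$ also denotes convolution with its impulse response $h$, and $T^*x(t)=\int_0^\infty h(\tau)x(t+\tau)\,d\tau$. The largest real part of a pole of $T$ is $\sigma_T$. The $j$-fold convolutions of $h$ and $|h|$ are $h_j$ and $\bar h_j$. For matrices, $\le$ and $|\cdot|$ are entrywise. Positive constants $c,C$ may change from line to line.

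## 2. Problem Setup

Consider $N$ identical vehicles with states $\eta_i$ and positions $y_i\in\mathbb R^d$. Along each axis, a vehicle with its local controller is a minimal realization of a strictly proper real rational function $G$ from $u_i$ to $y_i$.

**Assumption 1.** $G$ has a simple pole at $0$ with residue $g_0>0$. Its other poles have negative real parts.

Up to the sign of the input, the architecture of Datar et al. (2023) gives $G=k_pH/(s(s+k_d))$, where $H$ is the stable tracking loop.

The field $\psi\in\mathcal S(m_\psi,L_\psi)$ has minimizer $y_{\rm opt}$, and $\eta_*$ is the state of a vehicle at rest there. Let $\mathcal V_l$ be the set of informed vehicles and $E$ its diagonal indicator matrix. The control law is

$$u_i=\sum_{j\ne i}a_{ij}\bigl(1+\Delta_{ij}(t)\bigr)(y_j-y_i)-k_\psi E_{ii}\bigl(\nabla\psi(y_i)+e_i\bigr).\tag{1}$$

The Laplacian of the weights $a_{ij}$ is $\mathcal L$.

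**Assumption 2.** $a_{ij}\ge0$ and $\sum_ja_{ij}\le L$. Every vehicle has a path of positive weights to $\mathcal V_l$.

**Assumption 3.** The errors are measurable, $\Delta_{ij}(t)\in[-\delta,\delta]$, and $\|e_i\|\le\delta\|\nabla\psi(y_i)\|$.

The two ends of an edge have separate sensors, so $\Delta_{ij}$ and $\Delta_{ji}$ may differ. These are range errors. Bearing errors are treated in Section 5.3.

**Problem 1.** Find all $G$ and $L$ for which one $\delta>0$ guarantees convergence to $y_{\rm opt}$ on every network, for sufficiently small $k_\psi>0$.

Put $T_k=kG/(1+kG)$. Then $T_k(0)=1$ and $T_k'(0)=-1/(kg_0)$.

**Definition 1.** A stable $T$ is a *ridge function* if

$$|T(\sigma+\mathrm i\omega)|<T(\sigma)\qquad\text{for all }\sigma>\sigma_T,\ \omega\ne0.\tag{2}$$

Let $L^*=\sup\{k>0:T_k\text{ is a ridge function}\}$, with $\sup\emptyset=0$.

The term is borrowed from the theory of characteristic functions (Lukacs, 1970).

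## 3. Supporting Results

### 3.1 Properties of ridge functions

The log-convexity in the first lemma is classical. A proof is included for completeness.

**Lemma 1.** Let $T=T_k$ be stable, with $|T(\sigma+\mathrm i\omega)|\le T(\sigma)$ and $T(\sigma+\mathrm i\omega)\ne T(\sigma)$ for $\sigma>\sigma_T$, $\omega\neq0$. Then $(\log T)''>0$ on $(\sigma_T,\infty)$. For $0<k'<k$, $T_{k'}$ is a ridge function with a unique rightmost pole, which is real and simple.

*Proof.* We have $T(\sigma)>0$, since $T$ cannot vanish on a vertical line. Let $c_qz^q$, $q\ge2$, be the first nonzero nonlinear Taylor term of $\log T(\sigma+z)$. The hypothesis gives $\operatorname{Re}(c_qz^q)\le c_q(\operatorname{Re}z)^q$ for all $z$. Taking $z=e^{\mathrm i\pi/q}$ excludes $c_q<0$, and then $z=e^{2\pi\mathrm i/q}$ excludes $q\ge3$. Thus $(\log T)''>0$.

Since $T(\infty)=0$, it follows that $T'<0$. The hypothesis also forces $T(\sigma)\to\infty$ as $\sigma\downarrow\sigma_T$. With $\theta=k'/k$,

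$$T_{k'}=\frac{\theta T}{1-(1-\theta)T}.$$

The denominator has a simple zero $\sigma'\in(\sigma_T,0)$. Because $\operatorname{Re}T(\sigma+\mathrm i\omega)<T(\sigma)$ for $\omega\neq0$, it has no other zero with real part at least $\sigma'$, and $T_{k'}$ satisfies (2). $\square$

The next lemma is a continuous-time counterpart of De Angelis's (2003) theorem on polynomials whose high powers have positive coefficients; see also Bergweiler and Eremenko (2015). The saddle-point idea comes from that setting.

**Lemma 2.** If $0<k<L^*$ and $T=T_k$, then $h_n>0$ on $(0,\infty)$ for some $n$.

*Proof.* Let $r$ be the relative degree of $T$, and put

$$\Phi_\sigma(z)=T(\sigma+(\sigma-\sigma_T)z)/T(\sigma),\qquad\operatorname{Re}z>-1.$$

By Lemma 1, this family extends continuously, for locally uniform convergence, to $\sigma\in[\sigma_T,\infty]$. Its end values are $(1+z)^{-1}$ and $(1+z)^{-r}$. Every member has $v_\sigma=(\log\Phi_\sigma)''(0)>0$ and $|\Phi_\sigma(\mathrm ix)|<1$ for $x\ne0$.

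On $\operatorname{Re}s>\sigma_T$ we have $|(s-\sigma_T)T(s)|\le C(1+|s-\sigma_T|)^{1-r}$, with a matching lower bound for real $s$. Hence $|\Phi_\sigma(\mathrm ix)|\le C(1+x^2)^{-1/2}$. Use this for large $x$, Taylor's formula for small $x$, and compactness in between. The result is

$$|\Phi_\sigma(\mathrm ix)|\le(1+cx^2)^{-1/2}\qquad\text{for all }\sigma,x.$$

The function $-T'/T$ maps $(\sigma_T,\infty)$ onto $(0,\infty)$. Given $t>0$ and $n\ge2$, choose $\sigma$ with $-nT'(\sigma)/T(\sigma)=t$. By Laplace inversion, $h_n(t)$ is a positive multiple of

$$\int_{\mathbb R}\Bigl[\Phi_\sigma(\mathrm ix/\sqrt n)\,e^{-\mathrm ix\Phi_\sigma'(0)/\sqrt n}\Bigr]^n dx.$$

The integrand is dominated by $(1+cx^2/2)^{-1}$ and tends to $e^{-v_\sigma x^2/2}$ uniformly in $\sigma$. For large $n$, the integral is therefore positive for every $\sigma$. $\square$

### 3.2 A positive kernel below the threshold

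**Lemma 3.** Let $T,n$ be as in Lemma 2, and let $\theta\in(0,1)$. There are $\delta_0,c,C>0$, depending only on $T$ and $\theta$, with the following property. Let $P\ge0$ be a square matrix with row sums at most $1$ and diagonal entries at least $\theta$. Let $|P(t)-P|\le\delta_0P$, and put

$$\Lambda(t)=\sum_{j=1}^nP^j\bar h_j(t),\qquad Q=\sum_{j=0}^{n-1}P^j.$$

There are causal integral operators $\mathcal K,\Gamma$ such that

$$y=T[P(\cdot)y+f]\quad\Longrightarrow\quad y=\mathcal Ky+\Gamma f\tag{3}$$

for signals bounded on every half-line $(-\infty,t]$. Their kernels satisfy

$$c\Lambda(t-s)\le\mathcal K(t,s)\le C\Lambda(t-s),\qquad|\Gamma|\le C\mathcal K,\qquad cQ\le\int\Gamma\,ds\le\int|\Gamma|\,ds\le CQ.\tag{4}$$

*Proof.* Since $T(\sigma)>0$ for large $\sigma$, $h$ is positive on some $(0,t_0]$. There $h_j=\bar h_j$. For $t\ge t_0$, Lemmas 1 and 2 give $\bar h_j\le Ct^{j-1}e^{\sigma_Tt}$ and $h_n\ge ct^{n-1}e^{\sigma_Tt}$. Also $P^j\le\theta^{-n}P^n$ for $j\le n$. Thus $\Lambda\le CP^nh_n$ for $t\ge t_0$.

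Choose $p_1,\dots,p_{n-1}>0$ small and $p_n=1-\sum_{j<n}p_j$. Then $\sum_jp_jP^jh_j\ge c\Lambda$ for all $t>0$.

With $\mathcal A=TP(\cdot)$, iteration gives (3) for

$$\mathcal K=\sum_{j=1}^np_j\mathcal A^j,\qquad\Gamma=\sum_{j=1}^n(p_j+\dots+p_n)\mathcal A^{j-1}T.$$

The kernel of $\mathcal A^j$ differs from $P^jh_j$ by at most $((1+\delta_0)^j-1)P^j\bar h_j$. The same holds for $\mathcal A^{j-1}T$ with $P^{j-1}$ in place of $P^j$. Since $\int h_j=1$ and $P^{j-1}\le P^j/\theta$, (4) follows for small $\delta_0$. $\square$

### 3.3 Sign reversal above the threshold

Fix a stable $T=T_k$ and $\lambda\in\{0,1\}$. For continuous $\Delta$ with $|\Delta|\le\delta$, a *stage* $\mathcal T_\Delta:x\mapsto x^+$ is defined by

$$x^+=T[x+\Delta(x-\lambda x^+)],\qquad\mathcal T_\Delta=(I+\lambda T\Delta)^{-1}T(1+\Delta).\tag{5}$$

Networks will use $\lambda=0$ and platoons $\lambda=1$.

Fix $\sigma_0\in(\sigma_T,0)$ to the left of the point $\sigma_1$ found in Step 1 below. Take $\delta<1$ so small that $\delta\int|h|e^{-\sigma_0t}dt\le1/2$. By the Neumann series, all stage kernels are then dominated by one causal convolution kernel that is integrable against $e^{-\sigma_0t}$.

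A *chain* is a finite product of stages. It is *periodic* if its errors have a common period. Call $\sigma>\sigma_0$ *reversing* if, for some periodic chain $W$, the periodic function $e^{-\sigma t}We^{\sigma t}$ has negative mean.

Two identities, both checked by substitution, allow signals to be prescribed exactly:

$$\Delta=\frac{w^+-Tw}{T(w-\lambda w^+)}\quad\Longrightarrow\quad\mathcal T_\Delta Tw=Tw^+,\tag{6}$$

$$\Delta=\frac{\xi^+-T^*\xi}{T^*(\xi-\lambda\xi^+)}\quad\Longrightarrow\quad\mathcal T_\Delta^*(I-\lambda T^*)\xi=(I-\lambda T^*)\xi^+.\tag{7}$$

For (7), note that $(I+\lambda\Delta T^*)(\xi-\lambda\xi^+)=(I-\lambda T^*)\xi$.

**Lemma 4.** Let $k>L^*$ and let $T_k$ be stable. For every small $\delta>0$:

1. if $\lambda=0$, then $0$ is reversing;
2. if $\lambda=1$, there are nonzero reversing points arbitrarily close to $0$.

*Proof.* Call $\sigma$ *regular* if $T(\sigma)>0$ and $\lambda T(\sigma)\ne1$.

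*Step 1: locating a violation of (2).* Let $J\subset(\sigma_T,\infty)$ be the largest open interval around $0$ on which $T>0$ and $T(\sigma)\ne1$ for $\sigma\ne0$. Suppose that (2) holds on $J\setminus\{0\}$. Then $T(\sigma)=\max_\omega|T(\sigma+\mathrm i\omega)|$ on $J$, and this is strictly decreasing by the maximum principle.

At an endpoint inside $(\sigma_T,\infty)$, $T$ can therefore equal neither $1$ nor $0$. So $J=(\sigma_T,\infty)$. Assumption 1 gives $T(\mathrm i\omega)\ne1$ for $\omega\ne0$, and Lemma 1 yields $L^*\ge k$, a contradiction. Hence (2) fails at some $\sigma_1\in J\setminus\{0\}$.

*Step 2: $\sigma_1$ is reversing.* Let $\omega>0$ be the largest frequency with $|T(\sigma_1+\mathrm i\omega)|\ge T(\sigma_1)$. Equality holds there. On real $2\pi/\omega$-periodic $L^2$ functions, put

$$S_\Delta=e^{-\sigma_1t}\mathcal T_\Delta e^{\sigma_1t}/T(\sigma_1),\qquad R=I-\lambda T(\sigma_1)S_0.$$

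Then $S_\Delta=S_0(I+\Delta R)+O(\|\Delta\|_\infty^2)$. By regularity, $R$ multiplies the harmonics $0,\pm1$ by nonzero numbers.

Choose a time shift $Z$ such that $ZS_0$ fixes $1$, $\cos\omega t$ and $\sin\omega t$. It contracts all higher harmonics uniformly. Its powers therefore converge in norm to the projection $\Pi$ onto these three functions. Shifts can be moved through stages by shifting their errors. It thus suffices to find a product of the maps

$$X_\Delta=\Pi ZS_\Delta\Pi=\Pi+\Pi\Delta R\Pi+O(\|\Delta\|_\infty^2)$$

that sends $1$ to a function of negative mean. Fix a small $\varepsilon>0$ and choose three such maps.

- Let $X_2$ correspond to $\Delta=\varepsilon\cos2\omega t$. It commutes with the shift by $\pi/\omega$, so it does not mix constants with first harmonics. On constants it acts as $\rho_0=1+O(\varepsilon^2)$. On first harmonics, $\Pi\cos(2\omega t)R$ is a nonzero multiple of a reflection. Hence $X_2$ has a first-harmonic eigenvector $v$ with eigenvalue $\rho_1=1+c\varepsilon+O(\varepsilon^2)>|\rho_0|$.
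- For $\Delta=\varepsilon\cos(\omega t+\phi)$, the first harmonic of $X_\Delta1$ is nonzero and rotates with $\phi$. Choose $X_1$ of this form so that this harmonic is a positive multiple of $v$.
- Choose $X_3$ of the same form so that $X_3v$ has negative mean. This is possible because $Rv\neq0$.

The mean of $X_3X_2^nX_11$ is $O(|\rho_0|^n)-c\rho_1^n$, which is negative for large $n$.

*Step 3: reversal propagates.* Let $I_0\subset(\sigma_0,\infty)$ be a compact interval of regular points. For small $\gamma>0$, call a positive function *slow* if its logarithm is $2\gamma$-Lipschitz. Uniformly over slow $x$ and $\sigma\in I_0$,

$$T(e^{\sigma t}x)=T(\sigma)e^{\sigma t}x\,(1+O(\gamma)),$$

and likewise for $T^*(e^{-\sigma t}x)$.

Given slow periodic $x,\varphi$, apply (6) and (7) to consecutive members of

$$w_j=T(\sigma)^je^{\sigma t}x^{j/n},\qquad\xi_j=T(\sigma)^je^{-\sigma t}\varphi^{j/n},\qquad0\le j\le n.$$

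By regularity, the required errors are $O(\gamma)+o(1)$ as $n\to\infty$. Fix $\gamma$, depending only on $T$, $I_0$ and $\delta$, so that they are admissible for large $n$ and $\min I_0-2\gamma>\sigma_0$. We obtain periodic chains $U,V$ with

$$Ue^{\sigma t}=T(\sigma)^{n-1}T(e^{\sigma t}x),\qquad V^*e^{-\sigma t}=\frac{T(\sigma)^n}{1-\lambda T(\sigma)}(I-\lambda T^*)(e^{-\sigma t}\varphi).\tag{8}$$

Suppose that $\sigma+\beta\in I_0$ is reversing, with chain $W$, and that $|\beta|\le\gamma$. Put

$$\widetilde W=(I-\lambda T)WT/(1-\lambda T(\sigma)).$$

Then $\widetilde We^{(\sigma+\beta)t}=e^{(\sigma+\beta)t}q(t)$, where $q$ is periodic with negative mean. Choose $\varepsilon\in(0,\gamma]$ with $\int e^{-\varepsilon|t|}q\,dt<0$.

Let $\ell$ be a multiple of the period of $W$. Let $z$ be the $4\ell$-periodic triangle wave equal to $t$ on $[-\ell,\ell]$, and take

$$x=e^{\beta z},\qquad\varphi=e^{-\beta z-\varepsilon\operatorname{dist}(t,4\ell\mathbb Z)}.$$

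Both are slow. By (8), the mean of $e^{-\sigma t}VWUe^{\sigma t}$ has the sign of

$$\int_{-2\ell}^{2\ell}\varphi\,e^{-\sigma t}\,\widetilde W(e^{\sigma t}x)\,dt.$$

Since $x(s)\le x(t)e^{\gamma|t-s|}$, the integrand is bounded by $Ce^{-\varepsilon|t|}$ uniformly in $\ell$. It tends pointwise to $e^{-\varepsilon|t|}q$. The integral is therefore negative for large $\ell$, and $\sigma$ is reversing.

Finitely many such steps show that all points of $I_0$ are reversing if one is. Every point between $\sigma_1$ and $0$ is regular, except $0$ itself when $\lambda=1$. Both claims follow. $\square$

## 4. Main Analysis Results

The next two theorems solve Problem 1 for every $L\ne L^*$. The first also covers directed graphs.

**Theorem 5.** Let $L<L^*$. There are $\delta,\bar k,C>0$, depending only on the vehicle, $L$, $m_\psi$ and $L_\psi$, such that for $0<k_\psi\le\bar k$ every trajectory under Assumptions 1–3 satisfies

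$$\sup_{t\ge0}\max_i\|y_i(t)-y_{\rm opt}\|\le C\max_i\|\eta_i(0)-\eta_*\|.\tag{9}$$

Moreover, $y_i\to y_{\rm opt}$ exponentially. The guaranteed rate depends on the network only through its smallest positive weight and the largest graph distance to $\mathcal V_l$.

*Proof.* Translate so that $y_{\rm opt}=0$ and $\eta_*=0$, and put $R=\max_i\|\eta_i(0)\|$. Fix $k\in(L,L^*)$, $T=T_k$ and $\theta=1-L/k$.

Let $P(t)$ have off-diagonal entries $a_{ij}(1+\Delta_{ij}(t))/k$ and row sums $1$, and let $P$ be its error-free value. Then $P_{ii}\ge\theta$ and $|P(t)-P|\le(\delta/\theta)P$, so Lemma 3 applies for small $\delta$.

By controllability, extend each trajectory to negative times so that it vanishes before $t=-1$ and its input and output are $O(R)$ on $[-1,0]$. Set the errors to zero for $t<0$. Then $y=T[P(\cdot)y+f]$ with

$$f_l=-\varepsilon E_{ll}g_l+f_l^0,\qquad g_l=\frac{\nabla\psi(y_l)+e_l}{L_\psi},\qquad\varepsilon=\frac{k_\psi L_\psi}{k}.$$

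Here $f_l^0$ is supported in $[-1,0]$ and bounded by $CR$.

Fix $i$ and $t\ge0$, and write $Y=y_i(t)$. By (3), $\mathcal K\mathbf 1=\mathbf 1$. Thus $\mathcal K_{il}(t,s)\,ds$ is a probability measure on pairs $(l,s)$. Let $\mathbb E$ be its expectation and $\rho>0$ its mass on $s<0$. With $V=\mathbb E\|y-Y\|^2$, (3) gives

$$\mathbb E\|y\|^2=\|Y\|^2+V-2\langle Y,(\Gamma f)_i(t)\rangle.$$

Put $q_i=\sum_{l\in\mathcal V_l}Q_{il}$. Assumption 3 implies

$$\|g_l(s)-\nabla\psi(Y)/L_\psi\|\le2\|y_l(s)-Y\|+\delta\|Y\|.$$

Strong convexity, (4) and the Cauchy–Schwarz inequality therefore give

$$-\langle Y,(\Gamma f)_i(t)\rangle\ge\varepsilon\Bigl(c\frac{m_\psi}{L_\psi}-C\delta\Bigr)q_i\|Y\|^2-C\varepsilon\|Y\|\sqrt{q_iV}-C\rho R\|Y\|.$$

Now use $2C\varepsilon\|Y\|\sqrt{q_iV}\le V+C^2\varepsilon^2q_i\|Y\|^2$. For small $\delta$ and $\bar k$, there is $\beta>0$, independent of the network, with

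$$(1+\beta q_i)\|y_i(t)\|^2\le\mathbb E\|y\|^2+C\rho R\|y_i(t)\|.\tag{10}$$

Let $M$ be the maximum of $\|y_i(t)\|$ over all $i$ and $t\in[0,t_1]$. At a maximizer, (10) gives $M^2\le(1-\rho)M^2+C\rho R^2+C\rho RM$. Dividing by $\rho$ proves (9).

For the rate, let $D_i$ be the distance from $i$ to $\mathcal V_l$. By (4), the measure gives each neighbor $l$ of $i$ a mass of at least $ca_{il}$. Choose $b>0$ below all these bounds and below $\beta/(1+\beta)$. Put

$$v_i=1-(b/2)^{1+D_i},\qquad\zeta=\min_i(1-v_i).$$

Then $\mathbb Ev/(1+\beta q_i)\le v_i-\zeta$. For informed $i$ this follows from $q_i\ge1$. For other $i$ it follows from the mass on a neighbor closer to $\mathcal V_l$.

Since $\Lambda$ decays exponentially, there is $\alpha>0$ with $\mathbb E[e^{2\alpha(t-s)}-1]\le\zeta/2$ and $\rho\le Ce^{-2\alpha t}$. Let $M_\alpha$ be the maximum of $e^{2\alpha t}\|y_i(t)\|^2/v_i$ over $i$ and $t\le t_1$. If it is attained at $t<0$, it is $O(R^2)$. Otherwise (9) and (10) give $M_\alpha v_i\le M_\alpha(v_i-\zeta/2)+CR^2$. In both cases $M_\alpha\le CR^2/\zeta$ for every $t_1$. $\square$

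The converse respects the upper bound on the grounded Laplacian used by Datar et al. (2023).

**Theorem 6.** Let $L>L^*$, $\delta>0$ and $k_\psi\psi(y)=c_\psi\|y\|^2/2$ with $0<c_\psi<L$. There are a connected undirected graph with equal edge weights, a nonempty informed set with $\mathcal L+c_\psi E\preceq LI$, and continuous periodic errors $|\Delta_{ij}|\le\delta$ for which the closed loop has an exponentially growing solution. No gradient errors are needed.

*Proof.* It suffices to treat $d=1$ and small $\delta$.

*Step 1: parameters.* There is a rational $k\in(L^*,L)$ with $T=T_k$ stable. If $L^*=0$, every small gain works by Assumption 1. Otherwise $|T_{k'}|\le1$ on $\operatorname{Re}s\ge0$ for $k'<L^*$. Then $T_{L^*}$ is stable, and stability persists at nearby gains.

By Lemma 4 with $\lambda=0$, there is a $\tau$-periodic chain $W=\mathcal T_{\Delta_n}\cdots\mathcal T_{\Delta_2}$ such that $W1$ has negative mean. Let $\Omega$ be the set of nonzero multiples of $2\pi/\tau$. Choose rational numbers $k_1\in(0,L-c_\psi)$, $b\in(0,L/6)$ and $q\in(1,1+\delta]$ with

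$$1+(k_1+c_\psi)G(\mathrm i\omega)\ne0,\qquad4b|G(\mathrm i\omega)|\le\tfrac12\qquad(\omega\in\Omega).$$

Three further parameters are chosen in this order: a small rational $\varepsilon$, a large integer $M$, and a small rational $\nu$.

*Step 2: the graph.* Divide the vehicles into classes $0,\dots,n+M$, of which only class $1$ is informed. Their relative sizes are

$$\pi_0=1/\nu,\qquad\pi_j=\varepsilon^j\ \ (1\le j\le n),\qquad\pi_{n+l}=\varepsilon^{n+1}q^{l-1}\ \ (1\le l\le M).$$

Each vehicle of class $j$ puts total weight $A_{jl}=C_{jl}/\pi_j$ on class $l$. The nonzero entries of the symmetric matrix $(C_{jl})$ are

$$C_{01}=k_1\pi_1,\qquad C_{0j}=C_{j-1,j}=k\pi_j/2\quad(2\le j\le n),$$

$$C_{j-1,j}=b\pi_j\quad(n<j\le n+M),\qquad C_{0,n+M}=b\pi_{n+M}.$$

Choose a common edge weight of which all $A_{jl}$ are integer multiples, and scale the class sizes to large integers. Since $\pi_jA_{jl}=\pi_lA_{lj}$, the classes can be joined by simple biregular bipartite graphs with these totals. Every connected component meets every class, so one component may be kept.

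The adjacency block between classes $j$ and $l$ has norm $\sqrt{A_{jl}A_{lj}}$. Consider the matrix of block norms of $\mathcal L+c_\psi E$. As $\nu\to0$, its row and column $0$ vanish. Its other row sums are at most $k_1+c_\psi+O(\sqrt\varepsilon)$, $k+O(\sqrt\varepsilon)$ or $6b$. Hence $\mathcal L+c_\psi E\preceq LI$ for small $\varepsilon$ and $\nu$.

For $2\le j\le n$, class $j$ has error $\Delta_j(t)$ toward class $j-1$ and error $-\Delta_j(t)$ toward class $0$. For $n<j<n+M$, it has error $1/q-1$ toward class $j+1$. All other errors vanish. We study solutions on which the members of each class agree.

*Step 3: freezing class 0.* Set $\nu=0$ in the class equations. Class $0$ then has no input. Hold it at $y_0=1$, put $v_j=1-y_j$, and seek $\tau$-periodic solutions. By Assumption 1, a periodic input-output pair is a vehicle trajectory exactly when the input has mean zero and the harmonics in $\Omega$ are related by $G$.

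The last $M$ classes form a path from class $n$ to class $0$, with effective weight $b$ in both directions. Their means therefore satisfy

$$\bar v_{n+l}=\Bigl(1-\frac l{M+1}\Bigr)\bar v_n.\tag{11}$$

The Dirichlet Laplacian of a path has norm at most $4$. By the choice of $b$, the other harmonics are also uniquely determined by $v_n$, and $\|v_{n+1}\|_{L^2}\le\|v_n\|_{L^2}$ for every $M$.

The remaining equations are

$$v_1=T_{k_1+c_\psi}\Bigl[\frac{c_\psi}{k_1+c_\psi}+O(\varepsilon)v\Bigr],\qquad v_j=T\Bigl[\frac{1+\Delta_j}{2}v_{j-1}+O(\varepsilon)v\Bigr]\quad(2\le j\le n).$$

Here $T_{k_1+c_\psi}$ acts as a bounded Fourier multiplier. Each $O(\varepsilon)$ is a linear operator on $(v_1,\dots,v_n)$ of norm at most $C\varepsilon$, uniformly in $M$.

At $\varepsilon=0$ the system is triangular, and $v_n$ is a positive multiple of $W1$. For a small fixed $\varepsilon$ and every $M$, the periodic solution therefore exists and is unique, with $\bar v_n\le-c$ and $|\bar v_j|\le C$. By (11),

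$$F:=-\sum_jC_{0j}\bar v_j\ge c\,b\,\varepsilon^{n+1}\frac{q^{M-1}}{M+1}-C.$$

Fix $M$ so that $F>0$. On average, the other classes now pull class $0$ away from the source.

*Step 4: releasing class 0.* At $\nu=0$ the monodromy matrix is block triangular. Class $0$ contributes the simple multiplier $1$. By the uniqueness in Step 3, the other block has no multiplier $1$.

For $\nu>0$ the input of class $0$ is $\nu\sum_jC_{0j}(y_j-y_0)$, and the other equations are unchanged. Its integrator coordinate, normalized to equal $y_0$ at rest, has derivative $g_0u_0$. First-order perturbation of the simple multiplier gives

$$1+\nu\tau g_0F+O(\nu^2),$$

which exceeds $1$ for small $\nu$. $\square$

**Remark 1.** Constant schedules are admissible for parameter-varying vehicles. Theorem 6 therefore applies to them whenever one frozen model satisfies Assumption 1 and has $L^*<L$.

### 4.1 Extension to platoons

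The graphs in Theorem 6 have large degrees. The same threshold appears when each vehicle has just one neighbor. Consider scalar followers that start from rest, with

$$u_i=L(1+\Delta_i(t))(y_{i-1}-y_i),\qquad|\Delta_i|\le\delta,\qquad i=1,2,\dots$$

The platoon is *robustly string stable* if there are $\delta,C_0>0$ with $\|y_i\|_\infty\le C_0\|y_0\|_\infty$ for all $i$, all errors and all bounded leader signals $y_0$.

**Theorem 7.** The platoon is robustly string stable if $L<L^*$, and is not if $L>L^*$.

*Proof.* Let $L<k<L^*$. The first $N$ followers satisfy $y=T_k[P(\cdot)y+b\,y_0]$, where the vector $b(t)$ has the single nonzero entry $b_1=L(1+\Delta_1)/k$, and $P(t)\mathbf 1+b(t)=\mathbf 1$. For small $\delta$, Lemma 3 gives

$$\mathcal K\mathbf 1=\mathbf 1-\Gamma b,\qquad(\Gamma b)_i\ge cQ_{i1},\qquad|(\Gamma by_0)_i|\le CQ_{i1}\|y_0\|_\infty.$$

Let $M$ be the maximum of $|y_i(t)|$ over $1\le i\le N$ and a bounded time interval. At a maximizer,

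$$M\le(1-cQ_{i1}-\rho)M+CQ_{i1}\|y_0\|_\infty,$$

where $\rho>0$ is again the mass on negative times. Hence $M\le(C/c)\|y_0\|_\infty$. The converse is proved in the Appendix. $\square$

### 4.2 Controller synthesis

Let the tracking loop $H$ be stable, proper and real rational, with $H(0)=1$. We seek a reference generator $K$ satisfying Assumption 1, and set $G=HK$. The zero condition below is the one Darbha (2003) found for achieving a nonnegative impulse response.

**Corollary 8.** If $H$ has a positive real zero, then $L^*=0$ for every $K$. Otherwise, for every $L>0$, some $K$ achieves $L^*>L$.

*Proof.* A positive real zero of $H$ is a zero of every $T_k$, which contradicts (2).

Otherwise, let $n_H$ be the monic polynomial formed from the zeros of $H$ in $\operatorname{Re}s\ge0$. It is positive on $\mathbb R$. By the Poincaré–Pólya theorem, a polynomial positive on $[0,\infty)$ has nonnegative coefficients after multiplication by a high power of $1+x$. Apply this to $n_H(x-1)$ with $x=s+1$. For large $M$, and then large $n$,

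$$T(s)=c\,(s+2)^Mn_H(s)/(s+1)^n,\qquad T(0)=1,$$

has a nonnegative impulse response. It is therefore a ridge function. In $\operatorname{Re}s\ge0$, the only zero of $1-T$ is a simple zero at $0$. Hence $K=T/(2LH(1-T))$ satisfies Assumption 1 for large $n$, and $T_{2L}=T$. $\square$

## 5. Examples

### 5.1 Second-order vehicles

With ideal tracking, $T_k=kk_p/(s^2+k_ds+kk_p)$. If the poles are real, each first-order factor satisfies (2). If they are not, (2) fails near a pole. Thus

$$L^*=\frac{k_d^2}{4k_p}.$$

The condition $|T_L(\mathrm i\omega)|\le1$ permits twice this gain.

The aggregate noise model of Datar et al. (2023) has no gain threshold for this vehicle. Indeed, let $\ddot y+k_d\dot y=-k_p(\nabla f(y)+e)$, with $f\in\mathcal S(m,L)$ and $\|e\|\le\delta\|\nabla f(y)\|$. The derivative of

$$f(y)+\frac{\|\dot y\|^2}{2k_p}+\delta f\Bigl(y+\frac{\dot y}{k_d}\Bigr)$$

is bounded by a negative definite form in $(\|\dot y\|,\|\nabla f(y)\|)$ whenever $\delta(1+2k_pL/k_d^2)^2<4(1-\delta)$. For $L>L^*$, aggregate errors thus have a size-independent margin, while individual sensor errors have none.

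### 5.2 A sign-changing impulse response

Let $h(t)=c\,e^{-t}((t-2)^2-\varepsilon)$, normalized so that $T(0)=1$. At $\varepsilon=0$, $h_2(t)=te^{-t}p(t)$ for a quartic $p$ that is positive on $[0,\infty)$. This persists for small $\varepsilon>0$, when $h$ changes sign.

Then $T^2$ satisfies (2). So does $T$, since it has no zero in $(-1,\infty)$ and $T(0)=1$. For $G=T/(1-T)$ we get $L^*\ge1$. Gains slightly below $1$ are therefore robust, although the impulse response changes sign.

### 5.3 Bearing errors

Misaligned frames are known to disturb formations (Meng et al., 2016). Here they rule out a size-independent margin for every $G$.

Identify $\mathbb R^2$ with $\mathbb C$. Take a cycle with edge weight $a$, one informed vehicle and an isotropic quadratic field. Multiply each vehicle's forward measurement by $1+\mathrm i\delta$ and its backward measurement by $1-\mathrm i\delta$. The coupling matrix is Hermitian, and its submatrix on the uninformed vehicles has the eigenvalue

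$$2a\bigl(1-\sqrt{1+\delta^2}\cos(\pi/N)\bigr).$$

If $\delta>\tan(\pi/N)$, the coupling matrix therefore has an eigenvalue $\lambda_0<0$. Since $G(0^+)=+\infty$ and $G(\infty)=0$, the equation $1+\lambda_0G(s)=0$ has a positive root.

## 6. Conclusions and Future Work

One single-vehicle inequality decides whether multiplicative range errors can be tolerated independently of the network size, both in source seeking and in platoons. It lies strictly between the usual frequency-response and impulse-response conditions.

The boundary case $L=L^*$ is not decided here. The proofs do not optimize the margin, and the destabilized networks may be very large. The exact criterion for undirected graphs of bounded degree remains open, as does a counterpart of Theorem 5 for parameter-varying vehicles.

## References

- Bergweiler, W. and Eremenko, A. (2015). Distribution of zeros of polynomials with positive coefficients. arXiv:1409.4640.
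- Darbha, S. (2003). On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response. *Automatica*, 39.
- Datar, A., Mendez Gonzalez, A. and Werner, H. (2023). Gradient-based cooperative control of quasi-linear parameter varying vehicles with noisy gradients. IFAC World Congress, extended version.
- De Angelis, V. (2003). Asymptotic expansions and positivity of coefficients for large powers of analytic functions. *Int. J. Math. Math. Sci.*, 16, 1003–1025.
- Fax, J.A. and Murray, R.M. (2004). Information flow and cooperative control of vehicle formations. *IEEE Trans. Autom. Control*, 49.
- Li, Z. and Chen, J. (2017). Robust consensus of linear feedback protocols over uncertain network graphs. *IEEE Trans. Autom. Control*, 62.
- Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin.
- Meng, Z., Anderson, B.D.O. and Hirche, S. (2016). Formation control with mismatched compasses. *Automatica*, 69.
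- Moreau, L. (2004). Stability of continuous-time distributed consensus algorithms. *IEEE Conf. Decision and Control*.
- Ploeg, J., van de Wouw, N. and Nijmeijer, H. (2014). $\mathcal L_p$ string stability of cascaded systems: application to vehicle platooning. *IEEE Trans. Control Syst. Technol.*, 22.
- Swaroop, D. and Hedrick, J.K. (1996). String stability of interconnected systems. *IEEE Trans. Autom. Control*, 41.
- Tegling, E., Bamieh, B. and Sandberg, H. (2023). Scale fragilities in localized consensus dynamics. *Automatica*, 153. arXiv:2203.11708.
- Zelazo, D. and Bürger, M. (2017). On the robustness of uncertain consensus networks. *IEEE Trans. Control Netw. Syst.*, 4.

## Appendix: The Converse in Theorem 7

Let $L>L^*$ and $T=T_L$. If $T$ is not stable, the first follower already has infinite gain. Otherwise each follower is a stage (5) with $\lambda=1$.

Suppose that the platoon is robustly string stable, and reduce $\delta$ as in Section 3.3. By shifting and truncating inputs, every chain has norm at most $C_0$ on $L^\infty(\mathbb R)$. Chains fix constants. Define

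$$p(x)=\sup_W\sup_t(Wx)(t),$$

where $W$ ranges over chains. This functional is positively homogeneous and shift invariant. It does not increase under chains or under convolution with a probability density. It is lower semicontinuous under bounded pointwise convergence.

Let $\mu=-T'(0)>0$, and let $B_\Delta$ be $\mathcal T_\Delta$ followed by a time advance of $\mu$. Products of the $B_\Delta$ are shifted chains. The exponential kernel bound gives a *locality* property: for some constant $K_0$, the kernel of any product of $n$ of them has absolute mass at most $e^{-n}$ outside $|t-s|\le K_0n$.

*Step 1: sharpening a front.* A *front* is a bounded $C^1$ function $w$ with $|w'|$ slow, in the sense of Lemma 4. Fix a smooth even probability density $\chi$ supported in $[-1,1]$, and put $\chi_\ell=\chi(\cdot/\ell)/\ell$.

For small $\gamma$ and any fronts $w,\xi$, there are products $U_\ell,V_\ell$ of $\lceil\ell/\gamma\rceil$ operators $B_\Delta$ with

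$$U_\ell T(\chi_\ell*w)=Tw,\qquad V_\ell^*(T^*-I)(\chi_\ell*\xi)=(T^*-I)\xi.\tag{A.1}$$

To see this, let $\ell_j$ decrease from $\ell$ to $0$ in steps of at most $\gamma$. Put $w_j(t)=(\chi_{\ell_j}*w)(t-j\mu)$, with $\chi_0*w=w$. Each $|w_j'|$ is slow, and $|\partial_\ell(\chi_\ell*w)|\le|\chi_\ell*w'|$. Hence each of

$$w_j-w_{j+1},\qquad w_j-Tw_j,\qquad T(w_j-w_{j+1})$$

equals $(\mu+O(\gamma))w_j'$. The errors required by (6) are thus $O(\gamma)$, which gives $U_\ell$. For $V_\ell$, use (7) with $\xi_j(t)=(\chi_{\ell_j}*\xi)(t+j\mu)$.

*Step 2: creating an overshoot.* Put $D(s)=(1-T(s))/s$. Then $D(0)=\mu$ and $(T^*-I)\xi=D^*\xi'$. By Lemma 4, there are a chain $W$ and $0<|\beta|\le\gamma$ with $DWTe^{\beta t}=e^{\beta t}q(t)$, where $q$ is periodic with negative mean.

Choose $\varepsilon\in(0,\gamma]$ with $\int e^{-\varepsilon|t|}q\,dt<0$. Define fronts by

$$w=(1+Re^{-\beta t})^{-1},\qquad\xi'=\min(e^{-\beta t},R)\,e^{-\varepsilon|t|}.$$

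Since $Rw\le e^{\beta t}$, dominated convergence gives $R\int\xi'\,DWTw\,dt\to\int e^{-\varepsilon|t|}q\,dt$ as $R\to\infty$.

Fix a large $R$, and scale $\xi$ so that $\varphi=D^*\xi'$ has integral $1$. Then $\int\varphi\,WTw\,dt<0$. After replacing $w$ by $1-w$,

$$b:=\int\varphi\,WTw\,dt>1.$$

Assume that $w$ increases from $0$ to $1$. If it decreases, exchange left and right below. Put $p_0=p(Tw)$, so that $1\le p_0<\infty$.

*Step 3: widening the overshoot.* For integers $\ell$, let $z_\ell=\chi_\ell*(V_\ell WTw)$ and $f_\ell(x)=z_\ell(\ell x)$. Then $p(z_\ell)\le p_0$, and $f_\ell$ and each of its derivatives are bounded uniformly in $\ell$.

By (A.1) and $\|\chi_\ell*\varphi-\chi_\ell\|_1\to0$, we have $f_\ell(0)\to b$. By locality, there is $K_1$ such that $f_\ell\to0$ uniformly on $x\le-K_1$ and $f_\ell\to1$ uniformly on $x\ge K_1$. Along a subsequence, $f_\ell$ therefore converges uniformly to a smooth function $f$.

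Choose a smooth function $g$ with bounded derivatives that vanishes on $(-\infty,-K_1]$, is positive on $(-K_1,0)$ and is negative on $(0,\infty)$. Make it small enough that the error defined by $\mu\Delta/(1+\Delta)=g(t/\ell)$ is admissible. Let $\Theta_s$ be the flow of $g$ and $F_s=f\circ\Theta_s$, so that $\partial_sF_s=gF_s'$.

For $x=F_s(\cdot/\ell)$, the function $x-\mu x'/(1+\Delta)$ satisfies (5) up to $O(\ell^{-2})$. Since $\|(I+T\Delta)^{-1}\|\le2$,

$$B_\Delta F_s(\cdot/\ell)=F_{s+1/\ell}(\cdot/\ell)+O(\ell^{-2}),$$

uniformly for bounded $s$. All powers of $B_\Delta$ have norm at most $C_0$. For each fixed positive integer $s$, it follows that $B_\Delta^{s\ell}z_\ell=F_s(\cdot/\ell)+o(1)$ uniformly. As $s\to\infty$, $F_s(\cdot-K_1)\to b\,\mathbf 1_{(0,\infty)}$ boundedly and pointwise.

*Step 4: the contradiction.* Put $x_{s,\ell}=\chi_\ell*(B_\Delta^{s\ell}z_\ell)(\cdot-K_1\ell)$. These signals are uniformly bounded, and $p(x_{s,\ell})\le p_0$. Also, $T(\chi_\ell*w)(\ell\,\cdot)\to\chi*\mathbf 1_{(0,\infty)}$ uniformly.

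Fix $K_2>K_0/\gamma+1$. By Step 3, there is a sequence of pairs $s,\ell\to\infty$ along which

$$\sup_{|t|\le K_2\ell}\bigl|x_{s,\ell}-b\,T(\chi_\ell*w)\bigr|\to0.$$

By locality, (A.1) and $\|U_\ell\|\le C_0$, the signals $U_\ell x_{s,\ell}$ converge boundedly and pointwise to $b\,Tw$. Lower semicontinuity gives $b\,p_0\le p_0$, which contradicts $b>1$. $\square$
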